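\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{The Exact Detection Boundary for an Imaging Effect in Gaussian Partially Functional Linear Models with Ultra-High Dimensional Sparse Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaging genetics studies ask whether a brain image is associated with cognition after adjustment for millions of genetic markers. We study this question in the partially functional linear model with Gaussian errors and bounded signal and noise levels. The image is an arbitrary function of the genotypes plus Gaussian noise, and the $n\times p$ genotype matrix is arbitrary. Let $\alpha_s=n^{-1}\log\binom ps$, and let $\zeta$ be Fisher's $z$-transform of the partial correlation between the outcome and the imaging signal. We show that the detection boundary between a null model with $s_0$ genetic effects and an alternative with $s_1$ genetic effects is
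\[
\zeta=\alpha_{s_0}+\alpha_{s_1}.
\]
This holds when $\log p/\log n\to\infty$ and the right side is bounded and dominates a polynomially small rate determined by the reproducing kernel. It includes the regime $s\log p\asymp n$, where the genetic effects cannot be estimated consistently. When the right side has a positive limit, the same boundary determines whether exponentially small errors are possible, provided only that $p/s_0,p/s_1\to\infty$. For a scalar exposure, with $\log p/\log n\to\infty$ and $(\log n/n)^{1/2}\ll\alpha_s=O(1)$, the minimax standardized estimation error in probability is $\{1+o(1)\}\sinh\alpha_s$, and it is attained without knowing $s$. The procedures compare the code lengths of two reflected residual vectors. They are not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

Cognitive decline in Alzheimer's disease is related both to genetic variation and to changes in brain structure. Genes also influence brain structure. An association between an image and a cognitive score may therefore be produced by genetic confounders, whose identities are unknown.

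\citet{LYMZ} address this difficulty for the Alzheimer's Disease Neuroimaging Initiative (ADNI) with the partially functional linear model (PFLM)
\begin{equation}\label{model}
Y_i=X_i^T\beta+\int_{\mathcal T}Z_i(t)\xi(t)\,dt+\epsilon_i,\qquad i=1,\ldots,n.
\end{equation}
Here $Y_i$ is a cognitive score, $X_i\in\mathbb R^p$ holds the genetic markers, and $Z_i$ is a hippocampal surface. The vector $\beta$ is $s$-sparse, and $\xi$ lies in a reproducing kernel Hilbert space (RKHS). They select markers with an $\ell_0$ penalty and then test whether $\xi=0$. Their data have $n=606$ and $p=6{,}087{,}205$, and about 75 markers are selected, so that $s\log(p/s)/n\approx1.4$. In this regime the error in estimating the confounding effect is not small. Our aim is to determine how large an imaging effect must be before sparse confounding can no longer explain it.

The related literature falls into three groups. The first concerns functional regression. Estimation in the high dimensional PFLM is studied by \citet{Kong}, and minimax estimation rates are given by \citet{Lv}. Tests for the slope function without high dimensional confounders are developed by \citet{HMV} and \citet{LiZhu}.

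The second concerns inference with a sparse nuisance parameter. De-biasing gives root-$n$ inference for one coefficient when $s\log p=o(\sqrt n)$ \citep{ZZ,vdG}. \citet{CG} show that the minimax length of a confidence interval has order $n^{-1/2}+s\log p/n$. They assume a well-conditioned Gaussian design and $s\le c\min(p^\nu,n/\log p)$ with $\nu<1/2$. See also \citet{Ren} and \citet{JM}, \citet{Guo} for groups of coefficients, and \citet{XH} for general linear functionals. When the sparsity term dominates, these results determine orders of magnitude. An order of magnitude says nothing about a correlation once $s\log p\asymp n$.

The third concerns the regime $s\log(p/s)\gtrsim n$. \citet{Ver} shows that minimax risks there grow exponentially in $s\log(p/s)/n$, with unspecified constants in the exponent. \citet{RXZ} find a sharp threshold for detecting and recovering a binary $\beta$ under an independent Gaussian design at large signal-to-noise ratio. The testing results of both papers concern the global null $\beta=0$, under which there is no confounder.

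In this paper, we find the exact detection boundary when confounders are present. We assume Gaussian noise in the outcome and the image, and bounded signal and noise levels. We allow arbitrary dependence among the markers, arbitrarily small nonzero coefficients, and dense or nonlinear genetic effects on the image. Suppose that $\log p/\log n\to\infty$, and that $s\log p/n$ is bounded and dominates a polynomially small rate. Then the smallest partial correlation that can be detected uniformly over $s$-sparse confounding is
\[
\tanh\Big[\{2+o(1)\}\frac{s\log p}{n}\Big].
\]
Under the same conditions, the smallest uniformly attainable standardized error for a scalar coefficient is $\sinh[\{1+o(1)\}s\log p/n]$. In particular, the constant multiplying the rate $s\log p/n$ is one for this loss. For polynomial $p$ and $s\log(p/s)\asymp n$, we obtain the exact boundary for exponentially small errors, and upper and lower bounds on the boundary for vanishing errors. To our knowledge, no exact boundary was previously known when the sparsity term dominates, even for a scalar exposure.

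The upper bounds do not estimate $\beta$. We construct one probability density on $\mathbb R^n$ and use it to measure how compressible a residual vector is. If $\xi=0$, adding and subtracting an imaging signal lead to code lengths that differ by at most the cost of naming the confounders. If $\xi\ne0$, a data processing inequality forces a difference of $n\zeta$, less that cost. Mixtures over subsets are familiar in coding and aggregation \citep{BRY,RT}. The new ingredient is the reflection inequality in Proposition~\ref{prop}. The lower bounds combine the block prior of \citet{JB} with a moment bound from channel resolvability \citep{Hay}. Their one-response step is closely related to the impossibility theorem of \citet{RXZ}.

Section~\ref{sec:problem} describes the model and the questions. Section~\ref{sec:proc} constructs the procedures, and Section~\ref{sec:theory} states their properties and the matching lower bounds. Section~\ref{sec:adni} evaluates the lower bounds at the dimensions of the ADNI study. All proofs are in the supplementary material, which follows the discussion.

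\section{Model and Problem Description}\label{sec:problem}

Let $p\ge n\ge2$. All sparsity levels belong to $\{1,\ldots,n\}$. Write $\mz f=(\int Z_if)_{i\le n}\in\mathbb R^n$, so that \eqref{model} reads
\[
\my=\mx\beta+\mz\xi+\eps .
\]
We condition on $\mx$, which may be any $n\times p$ matrix. Let $\cH$ be the RKHS of a continuous kernel on the compact set $\mathcal T$. Its integral operator has orthonormal eigenfunctions $\phi_j$ and summable eigenvalues, normalized so that $1=\omega_1\ge\omega_2\ge\cdots\ge0$. Put $\cH_d=\mathrm{span}(\phi_1,\ldots,\phi_d)$. For a known constant $B\ge1$, we use two conditions.
\begin{itemize}
\item[(C1)] $\eps\sim N(0,\sigma^2\mi)$ is independent of $(Z_i)_{i\le n}$, with $B^{-1}\le\sigma\le B$. Also $\|\mx\beta\|_2\le B\sqrt n$ and $\|\xi\|_{\cH}\le B$.
\item[(C2)] $Z_i=m_i+W_i$, where the $m_i\in L_2(\mathcal T)$ are nonrandom and the $W_i$ are independent centered Gaussian elements with a common covariance operator $\Gamma$. Also $n^{-1}\sum_iE\|Z_i\|_{L_2}^2\le B^2$.
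\end{itemize}
The quantities $\beta,\xi,\sigma,\Gamma$ and $m_1,\ldots,m_n$ are unknown. The $m_i$ may depend on $\mx$ in any way, and $\Gamma$ need not be aligned with the kernel. A kernel of rank one gives the ordinary linear model with a scalar exposure.

Define the effect size and the confounding complexity by
\[
\zeta=\arcsinh\frac{\langle\xi,\Gamma\xi\rangle^{1/2}}{\sigma},
\qquad
\alpha_s=\frac1n\log\binom ps .
\]
Thus $\tanh\zeta$ is the correlation between $Y_i$ and $\int Z_i\xi$ given the genotypes. We test
\begin{equation}\label{hyp}
H_0:\ \xi=0,\ \|\beta\|_0\le s_0
\qquad\text{against}\qquad
H_1(z):\ \zeta\ge z,\ \|\beta\|_0\le s_1 .
\end{equation}
The minimax risk is
\[
\cR(z)=\inf_\psi\Big\{\sup_{H_0}E\psi+\sup_{H_1(z)}E(1-\psi)\Big\}.
\]
The infimum is over all tests based on $(X_i,Z_i,Y_i)_{i\le n}$. The suprema are over all matrices $\mx$ and all parameters satisfying (C1), (C2) and \eqref{hyp}. We ask three questions.
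\begin{itemize}
\item[(Q1)] At which effect size does $\cR(z)$ change from one to zero?
\item[(Q2)] Can one statistic attain this boundary for all sparsity levels and all designs?
\item[(Q3)] How accurately can the effect of a scalar imaging feature be estimated when the sparsity is unknown?
\end{itemize}

Throughout, $C$ denotes a constant that depends only on $B$ and may change from line to line. We write $e_s=(s/n)\log(en/s)$, and note that $\log(en)\le ne_s$.

\section{Estimation and Inference Procedures}\label{sec:proc}

\subsection{A Code Length for Residual Vectors}

Let $\mP_S$ be the orthogonal projection onto the span of the columns of $\mx$ indexed by $S$. Take the following independent random variables:
\begin{itemize}
\item an integer $k$ with $P(k=j)=2^{-j-1}$ for $j\ge0$;
\item $\ell$ with density $e^{-|\ell|}/2$ on $\mathbb R$, and $w$ with density $(1+w)^{-2}$ on $(0,\infty)$;
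\item for each $j\ge1$, a standard Cauchy variable $c_j$, a vector $G_j\sim N(0,\mi)$, and a set $S_j\subset\{1,\ldots,p\}$ whose size is uniform on $\{1,\ldots,n\}$ and which is uniform given its size.
\end{itemize}
Put
\[
\mu=e^{\ell}\sum_{j=1}^k e^{c_j}\mP_{S_j}G_j,\qquad v=B^{-2}+w,
\]
and define, for $y\in\mathbb R^n$,
\begin{equation}\label{F}
F(y)=-\log E\Big[(B^2v)^{-n/2}\exp\Big\{-\frac{\|y-\mu\|_2^2}{2v}\Big\}\Big].
\end{equation}
Then $F>0$. Up to an additive constant, $F$ is the negative log density of the mixture $Q=E\,N(\mu,v\mi)$. It depends only on $\mx$ and $B$.

The mixture has two purposes. The geometric number of summands allows any sparse vector to be added at roughly the cost of naming its support. The random scales $\ell$ and $w$ allow a vector to be shrunk, and Gaussian noise to be added, at a logarithmic cost. Together they give the following inequality.

\begin{proposition}[Reflection inequality]\label{prop}
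Let $\|\beta\|_0\le s$, $\|\mx\beta\|_2\le B\sqrt n$ and $B^{-1}\le\sigma\le B$. Let $\eps\sim N(0,\sigma^2\mi)$ and $V\sim N(m,\tau^2\mi)$ be independent, where $m\in\mathbb R^n$, $\tau\ge0$ and $E\|V\|_2^2\le n^3$. For every $\kappa\in[-1,1]$,
\[
EF(\mx\beta+\eps+V)-EF(\mx\beta+\eps+\kappa V)
\ge\frac n2\log\frac{\sigma^2+\tau^2}{\sigma^2+\kappa^2\tau^2}-n\alpha_s-Cne_s .
\]
\end{proposition}

The right side does not involve $m$. This is why the genetic effect on the image need not be modeled or estimated.

\subsection{Inference for the Functional Predictor}

For a dimension $d$ and a radius $L$, let $\cU=\{\mz f:f\in\cH_d,\ \|\mz f\|_2\le L\sqrt n\}$. Our statistic is
\begin{equation}\label{T}
T=\frac1n\max_{u\in\cU}\{F(\my+u)-F(\my-u)\}.
\end{equation}
It uses neither $s_0$ nor $s_1$. We reject $H_0$ when $T$ exceeds $\alpha_{s_0}$ by the remainder in Theorem~\ref{thm:finite}(i).

Fisher's transform enters through the identity
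\begin{equation}\label{identity}
\frac12\log\frac{1+(\sinh\zeta+\cosh\zeta)^2}{1+(\sinh\zeta-\cosh\zeta)^2}
=\frac12\log\frac{1+e^{2\zeta}}{1+e^{-2\zeta}}=\zeta .
\end{equation}
For $u=(\coth\zeta)\mz\xi$, the left side is half the log ratio of the coordinate variances of $\my+u$ and $\my-u$.

\subsection{Estimation for a Scalar Exposure}\label{sec:est}

Suppose that $Z_i$ and $\xi$ are scalars, and write $\mz=(Z_1,\ldots,Z_n)^T$. Let $\sigma_W^2=\mathrm{var}(W_i)$ and assume $B^{-1}\le\sigma_W\le B$. Put
\[
\widetilde\alpha_s=\alpha_s+C_1\{e_s+(\log n/n)^{1/2}\},
\]
where $C_1$ is a sufficiently large constant depending only on $B$.

We regard a triple $(\theta,\varrho,s)\in[-B,B]\times[B^{-2},B^2]\times\{1,\ldots,n\}$ as a candidate for $\xi$, $\sigma/\sigma_W$ and the sparsity. Call it \emph{accepted} if
\begin{equation}\label{accept}
\frac{F(\my-t\mz)-F(\my-t'\mz)}n
\ge\frac12\log\frac{\varrho^2+(t-\theta)^2}{\varrho^2+(t'-\theta)^2}-\widetilde\alpha_s
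\end{equation}
for all $t,t'\in[-4B^2,4B^2]$ with $|t-\theta|\ge|t'-\theta|$. We show that the intervals $\theta\pm\varrho\sinh\widetilde\alpha_s$ of any two accepted triples intersect. In the spirit of \citet{Lep}, we take a common point of these intervals:
\[
\widehat\xi=\sup\{\theta-\varrho\sinh\widetilde\alpha_s:(\theta,\varrho,s)\text{ is accepted}\}.
\]
We set $\widehat\xi=0$ if no triple is accepted.

\subsection{Computational Complexity}

The expectation in \eqref{F} involves exponentially many subsets, as does exact $\ell_0$ regression. We have no polynomial-time implementation. The procedures serve to determine what the data permit, and the lower bounds apply to all methods whatever their running time.

\section{Theoretical Properties}\label{sec:theory}

We begin with finite sample bounds that hold for every genotype matrix.

\begin{theorem}\label{thm:finite}
Let $d\ge1$, $x\ge1$, $d\log n+x\le n$ and $8B^2\le L\le n$. Put
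\[
\delta=\Big[\Big\{\frac{d\log n+x}{n}+\omega_{d+1}\Big\}\log L\Big]^{1/2}+\frac1L .
\]
Assume (C1) and $\|\beta\|_0\le s$.
\begin{itemize}
\item[(i)] If $\xi=0$, then $P\{T>\alpha_s+C(e_s+\delta)\}\le2e^{-x}$, whatever the distribution of the images.
\item[(ii)] If (C2) holds, then $P\{T<\zeta-\alpha_s-C(e_s+\delta)\}\le6e^{-x}$.
\end{itemize}
\end{theorem}

By part (i), $T$ can be read as a sensitivity measure. Up to the remainder, it is a lower confidence bound on the complexity $\alpha_s$ of any set of markers that explains away the imaging effect.

In the asymptotic results, $n\to\infty$ while the kernel and $B$ stay fixed. Let
\[
r_n=\min_{d\ge1}\Big[\Big\{\frac{d\log n}n+\omega_{d+1}\Big\}\log n\Big]^{1/2}.
\]
For a scalar exposure, $r_n=n^{-1/2}\log n$. If $\omega_j=O(j^{-2r})$, then $r_n=O(n^{-r/(2r+1)}\log n)$. Summability of the eigenvalues gives $r_n=O(n^{-1/4}\log n)$ in all cases.

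Fix any $A>0$. The lower bounds assume $B\ge B_0(A)$, where $B_0(A)$ depends only on $A$. This ensures that the parameter space contains the least favorable models. The next theorem answers (Q1) and (Q2).

\begin{theorem}[Exact detection boundary]\label{thm:main}
Put $z_n=\alpha_{s_0}+\alpha_{s_1}$. Suppose that $\log p/\log n\to\infty$, $z_n/r_n\to\infty$, $z_n\le A$ and $B\ge B_0(A)$. For every $\eta\in(0,1)$,
\[
\cR\{(1+\eta)z_n\}\to0
\qquad\text{and}\qquad
\cR\{(1-\eta)z_n\}\to1 .
\]
The first limit is attained by the statistic \eqref{T}, with $L=n$ and with $d$ attaining the minimum in $r_n$.
\end{theorem}

The two terms of the boundary have separate meanings. Under the null, confounders can create an apparent association of size $\alpha_{s_0}$ on Fisher's scale. Under the alternative, they can conceal an association of size $\alpha_{s_1}$. The least favorable models have independent standard Gaussian markers and a sparse linear genetic effect on the image. Hence, under the conditions of the theorem, dependence among the markers and dense or nonlinear genetic effects on the image do not raise the boundary.

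The next result does not require superpolynomial $p$.

\begin{theorem}\label{thm:prop}
Suppose that $p/s_0\to\infty$, $p/s_1\to\infty$, $\alpha_{s_0}+\alpha_{s_1}\to z^*\in(0,A)$ and $B\ge B_0(A)$. Fix $z>0$.
\begin{itemize}
\item[(i)] If $z>z^*$, then $\cR(z)\le e^{-cn}$ for some $c>0$ and all large $n$.
\item[(ii)] If $z<z^*$, then $\cR(z)\ge e^{-o(n)}$.
\item[(iii)] If $s_0,s_1\le p^\nu$ for some $\nu\in(0,1/2)$ and $z<c(\nu)z^*$, then $\cR(z)\to1$. Here
\[
c(\nu)=\frac{1-\sqrt\nu}{1+\sqrt\nu}\quad(\nu\le1/4),
\qquad
c(\nu)=\frac{1-2\nu}{2-2\nu}\quad(\nu>1/4).
\]
\end{itemize}
\end{theorem}

The function $(1-\nu)c(\nu)$ is the familiar boundary for detecting a sparse signal; see \citet{ITV}. Our last theorem answers (Q3).

\begin{theorem}[Exact estimation error]\label{thm:est}
Consider the scalar model of Section~\ref{sec:est} under (C1) and (C2).
\begin{itemize}
\item[(i)] For every $\mx$, every $s$ and every parameter with $\|\beta\|_0\le s$,
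\[
P\Big(\frac{\sigma_W}{\sigma}|\widehat\xi-\xi|>\sinh\widetilde\alpha_s\Big)\le\frac Cn .
\]
\item[(ii)] Suppose that $\log p/\log n\to\infty$, $(\log n/n)^{1/2}=o(\alpha_s)$, $\alpha_s\le A$ and $B\ge B_0(A)$. Then $\widetilde\alpha_s/\alpha_s\to1$, and for every $\eta\in(0,1)$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\xi}\ \sup\
P\Big[\frac{\sigma_W}{\sigma}|\widetilde\xi-\xi|\ge\sinh\{(1-\eta)\alpha_s\}\Big]\ge\frac12 .
\]
The infimum is over all estimators, and the supremum is over the models in (i).
\end{itemize}
\end{theorem}

\section{Implications for the ADNI Study}\label{sec:adni}

The lower bounds are explicit enough to evaluate at $n=606$, $p=6{,}087{,}205$ and $s=75$. Both calculations below use independent standard Gaussian markers and the construction of Section~\ref{sec:lower}.

For the imaging effect, take $a_0=a_1=b=1/4$ and $M_0=M_1=40{,}581$. The two mixtures have $\xi=0$ and $\zeta=1/2$, respectively. Lemma~\ref{lem:renyi} with $\gamma=1$ bounds the second moment of each likelihood ratio by
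\[
\exp(75e^{4.04}/40{,}581)<1.111 .
\]
The two ratios are independent and have mean one. The total variation distance between the mixtures is therefore at most $\frac12(0.222)^{1/2}<0.24$. Every test of no imaging effect against a partial correlation of $\tanh(1/2)\approx0.46$ thus has worst-case error probabilities that sum to more than $0.76$.

The same lemma bears on heritability, for which \citet{LYMZ} report estimates of about 63\% to 78\% in their first model. Take $h^2=0.7$, $M=81{,}162$ and $\gamma=1$ in the first inequality of \eqref{renyi}. The $\chi^2$ divergence from the model with no genetic effect is at most
\[
\sum_{t=1}^{75}\frac{\lambda_t^t}{t!},
\qquad
\lambda_t=\frac{75}{M}\Big(1-\frac{0.7t}{75}\Big)^{-606/t}.
\]
The sequence $\lambda_t$ increases, with $\lambda_{10}<0.351$, $\lambda_{50}<1.9$ and $\lambda_{75}<15.6$. Splitting the sum at 10 and 50 shows that it is less than $0.43$, so the total variation distance is less than $1/3$. Every test of heritability zero against heritability 70\% has worst-case error probabilities that sum to more than $2/3$.

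These calculations do not show that the reported findings are false. Real markers are discrete and dependent, and loci such as APOE are supported by external evidence. They show that sparsity alone cannot guarantee such conclusions at these dimensions.

\section{Discussion}

Under the conditions of Theorem~\ref{thm:main}, the worst-case cost of unknown confounders is additive on Fisher's $z$ scale. Each hypothesis contributes the log number of its candidate marker sets divided by $n$. A single statistic attains the resulting boundary without estimating the genetic effects.

Several questions remain open. For polynomial $p$, Theorem~\ref{thm:prop} is exact for exponentially small errors but only brackets the boundary for vanishing errors. The exact estimation error is obtained for a scalar exposure, not for the whole slope function. The proofs use Gaussian errors, and the power and estimation results also use Gaussian image noise. Finally, we do not know the best boundary attainable in polynomial time.

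\appendix
\section*{Supplementary Material}
\renewcommand{\thesection}{S\arabic{section}}

We use three standard facts. If $f$ is $K$-Lipschitz and $G\sim N(0,\mi)$, then $P\{|f(G)-Ef(G)|>t\}\le2e^{-t^2/(2K^2)}$ and $\mathrm{var}f(G)\le K^2$. Also $P(\|G\|_2>3\sqrt n)\le e^{-2n}$. Finally, Kullback--Leibler divergence does not increase when the same Markov kernel is applied to both arguments.

\section{Properties of the Code Length}

Let $g_y\in(0,1)$ denote the random variable inside the expectation in \eqref{F}, so that $e^{-F(y)}=Eg_y$.

\begin{lemma}\label{lem:lip}
The function $F^{1/2}$ is $B/\sqrt2$-Lipschitz, and $F(y)\le Cn\log(2+\|y\|_2^2/n)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the law of $(\mu,v)$, and define $\Pi_y$ by $d\Pi_y/d\Pi=e^{F(y)}g_y$. Since $B^2v\ge1$,
\[
E_{\Pi_y}\frac{\|y-\mu\|_2^2}{2v}\le E_{\Pi_y}(-\log g_y)=F(y)-\KL(\Pi_y\|\Pi)\le F(y).
\]
The gradient of $g_y$ in $y$ is uniformly bounded. We may therefore differentiate under the expectation, which gives $\nabla F(y)=E_{\Pi_y}\{(y-\mu)/v\}$. Hence
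\[
\|\nabla F(y)\|_2^2\le B^2E_{\Pi_y}\{\|y-\mu\|_2^2/v\}\le2B^2F(y),
\]
and the first assertion follows.

For the second, put $r=\|y\|_2^2/n$ and restrict the expectation to $\{k=0,\ r\le w\le r+1\}$. This gives
\[
e^{-F(y)}\ge\tfrac12(2+r)^{-2}\{1+B^2(r+1)\}^{-n/2}e^{-n/2}.\qedhere
\]
\end{proof}

We record the resulting concentration bounds. Let $y\sim N(a,\rho^2\mi)$, where $\rho\le C$, $\|a\|_2\le CL\sqrt n$ and $L\ge2$. Put $\Delta(y)=F^{1/2}(y)-EF^{1/2}(y)$. Lemma~\ref{lem:lip} and Jensen's inequality give $EF(y)\le Cn\log L$. Gaussian concentration gives
\begin{equation}\label{conc1}
P\{|\Delta(y)|>C\sqrt x\}\le2e^{-x}\qquad(x>0).
\end{equation}
Since $F-EF=2(EF^{1/2})\Delta+\Delta^2-E\Delta^2$ and $E\Delta^2\le C$, we also have
\begin{equation}\label{conc2}
|F(y)-EF(y)|\le C\{(n\log L)^{1/2}|\Delta(y)|+\Delta(y)^2+1\}.
\end{equation}

\begin{lemma}[Sparse shifts]\label{lem:shift}
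Let $|S|=s$, $\mP_S\mu_0=\mu_0$ and $\|\mu_0\|_2\le2B\sqrt n$. For every $y\in\mathbb R^n$,
\[
F(y+\mu_0)\le F(y)+n\alpha_s+Cne_s+2\log\{1+F(y)\}.
\]
\end{lemma}

\begin{proof}
Given $k\ge1$, the variable $k-1$ has the original law of $k$. Thus the law of $(\mu,v)$ given $k\ge1$ is that of $(\mu+a\mP_{S_0}G_0,v)$. Here $a=e^{\ell+c_0}$, and $(c_0,S_0,G_0)$ is an independent copy of $(c_1,S_1,G_1)$. Restricting to $S_0=S$ and writing $r=y-\mu$, we obtain
\begin{equation}\label{shift1}
e^{-F(y+\mu_0)}\ge\frac{e^{-n\alpha_s}}{2n}
E\Big[(B^2v)^{-n/2}\exp\Big\{-\frac{\|r+\mu_0-a\mP_SG_0\|_2^2}{2v}\Big\}\Big].
\end{equation}

Fix $(r,a,v)$ and translate $G_0$ by $\mu_0/a$. The expectation of the exponential over $G_0$ becomes
\[
e^{-\|r\|_2^2/(2v)}e^{-\|\mu_0\|_2^2/(2a^2)}
E\exp\Big\{\Big\langle\frac av\mP_Sr-\frac{\mu_0}a,G_0\Big\rangle-\frac{a^2}{2v}\|\mP_SG_0\|_2^2\Big\}.
\]
Average over $\pm G_0$ and use $\cosh\ge1$. As $\mP_S$ has rank at most $s$, the last expectation is at least $(1+a^2B^2)^{-s/2}$. On the event $D=\{n/s\le a^2\le e^2n/s\}$, the display is therefore at least $e^{-\|r\|_2^2/(2v)}e^{-Cne_s}$.

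The event $D$ says that $c_0$ belongs to the unit interval with left endpoint $\frac12\log(n/s)-\ell$. If $|\ell|\le F(y)+1$, its probability given $(\ell,\mu,v)$ is at least
\[
\pi^{-1}\{1+F(y)\}^{-2}(3+\log n)^{-2}.
\]
Moreover, because $g_y\le1$,
\[
E[g_y1\{|\ell|\le F(y)+1\}]\ge e^{-F(y)}-e^{-F(y)-1}\ge e^{-F(y)}/2 .
\]
Insert these three bounds in \eqref{shift1}, take logarithms, and use $\log(en)\le ne_s$.
\end{proof}

For $0<|\kappa|\le1$ and $B^{-1}\le\sigma\le B$, let $K_\kappa$ be the Markov kernel that sends $y$ to $N\{\kappa y,\sigma^2(1-\kappa^2)\mi\}$.

\begin{lemma}[Contraction]\label{lem:contract}
As measures, $QK_\kappa\le(1+B^2)^2|\kappa|^{-3}Q$.
\end{lemma}

\begin{proof}
The law of $\mu$ is symmetric. Hence $QK_\kappa$ is the mixture obtained from $Q$ by replacing $(\ell,w)$ with
\[
\ell'=\ell+\log|\kappa|,\qquad w'=\kappa^2w+c,\qquad c=(1-\kappa^2)(\sigma^2-B^{-2})\in[0,B^2].
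\]
The density of $\ell'$ is at most $|\kappa|^{-1}$ times that of $\ell$. The density of $w'$ vanishes below $c$, and at $t\ge c$ it equals
\[
\kappa^{-2}\{1+(t-c)/\kappa^2\}^{-2}\le\kappa^{-2}(1+t-c)^{-2}\le\kappa^{-2}(1+c)^2(1+t)^{-2}.
\]
Multiplying the two density ratios proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $y_\kappa=\mx\beta+\eps+\kappa V$. Suppose first that $|\kappa|\ge n^{-3}$. Let $P$ be the law of $y_1$. The kernel $K_\kappa$ preserves $N(0,\sigma^2\mi)$, so $PK_\kappa$ is the law of
\[
y'=\kappa\mx\beta+\eps+\kappa V .
\]
By Lemma~\ref{lem:contract} and data processing,
\[
\KL(PK_\kappa\|Q)\le\KL(PK_\kappa\|QK_\kappa)+C\log n\le\KL(P\|Q)+C\log n .
\]
For any $y\sim N(a,\rho^2\mi)$, the divergence of its law from $Q$ equals $EF(y)-\frac n2\log\rho^2$ plus a constant that depends only on $n$ and $B$. Therefore
\[
EF(y')\le EF(y_1)-\frac n2\log\frac{\sigma^2+\tau^2}{\sigma^2+\kappa^2\tau^2}+C\log n .
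\]
Now $y_\kappa=y'+(1-\kappa)\mx\beta$. Apply Lemma~\ref{lem:shift} with a set $S$ of size $s$ that contains the support of $\beta$. By Jensen's inequality and Lemma~\ref{lem:lip}, $E\log\{1+F(y')\}\le C\log n$. Hence $EF(y_\kappa)\le EF(y')+n\alpha_s+Cne_s$, which proves the claim in this case.

If $|\kappa|<n^{-3}$, compare with $\kappa'=n^{-3}$. We have $E\|y_\kappa-y_{\kappa'}\|_2^2\le4n^{-3}$, and both $EF(y_\kappa)$ and $EF(y_{\kappa'})$ are at most $Cn\log n$. Lemma~\ref{lem:lip} and the Cauchy--Schwarz inequality give $|EF(y_\kappa)-EF(y_{\kappa'})|\le C$. Since $\tau^2\le n^2$, the first term on the right side of the claim also changes by at most $C$. The claim for $\kappa$ thus follows from the claim for $\kappa'$.
\end{proof}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(i)]
Condition on the images. Then $\cU$ is a fixed centered ball of radius $L\sqrt n$ in a subspace of dimension at most $d$, and $\my=\mx\beta+\eps$. For $u\in\cU$, Proposition~\ref{prop} with $V=-u$, $\tau=0$ and $\kappa=-1$ gives
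\begin{equation}\label{nullmean}
EF(\my+u)-EF(\my-u)\le n\alpha_s+Cne_s .
\end{equation}

The ball $\cU$ has a $1$-net with at most $(3L\sqrt n)^d\le e^{Cd\log n}$ points. The map $u\mapsto\Delta(\my+u)$ is $\sqrt2B$-Lipschitz. By \eqref{conc1} and a union bound, with probability at least $1-2e^{-x}$,
\[
\sup_{u\in\cU}|\Delta(\my+u)|\le C(d\log n+x)^{1/2}.
\]
On this event, \eqref{conc2} and $d\log n+x\le n$ give $\sup_{u\in\cU}|F(\my+u)-EF(\my+u)|\le Cn\delta$. Since $\cU=-\cU$, the result follows from \eqref{nullmean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(ii)]
For a fixed $f\in L_2(\mathcal T)$, the vector $\mz f$ is Gaussian with covariance $\langle f,\Gamma f\rangle\mi$. By (C2), $E\|\mz f\|_2^2\le B^2n\|f\|_{L_2}^2$. Consequently $\langle f,\Gamma f\rangle\le B^2\|f\|_{L_2}^2$, and
\begin{equation}\label{Zf}
P(\|\mz f\|_2>4B\sqrt n\|f\|_{L_2})\le e^{-2n}.
\end{equation}

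Let $\xi_d$ be the $L_2$ projection of $\xi$ onto $\cH_d$. Then $\|\xi_d\|_{L_2}\le B$ and $\|\xi-\xi_d\|_{L_2}\le B\omega_{d+1}^{1/2}$. Define $\zeta_d$ by $\sigma\sinh\zeta_d=\langle\xi_d,\Gamma\xi_d\rangle^{1/2}$. We have
\[
\zeta_d\le B^3,\qquad|\zeta-\zeta_d|\le B^3\omega_{d+1}^{1/2}.
\]
If $\zeta_d<8B^2/L$, then $\zeta\le C\delta$, and the result holds because $T\ge0$.

Otherwise, put $t=\coth\zeta_d\le1+1/\zeta_d\le L/(4B^2)$, and let
\[
u=t\mz\xi_d,\qquad\my'=\mx\beta+\eps+\mz\xi_d .
\]
Apply Proposition~\ref{prop} with $V=(1+t)\mz\xi_d$ and $\kappa=(1-t)/(1+t)$. Its moment condition holds because $E\|V\|_2^2\le4t^2B^4n\le n^3$. The vectors $\my'\pm u$ are Gaussian, with means of norm at most $CL\sqrt n$ and covariances $\sigma^2(1+e^{\pm2\zeta_d})\mi$. By \eqref{identity},
\[
EF(\my'+u)-EF(\my'-u)\ge n\zeta_d-n\alpha_s-Cne_s .
\]

By \eqref{conc1} and \eqref{conc2}, with probability at least $1-4e^{-x}$, both $F(\my'\pm u)$ are within $Cn\delta$ of their means and are at most $Cn\log L$. By \eqref{Zf}, with probability at least $1-2e^{-2n}$, we have $u\in\cU$ and $\|\my-\my'\|_2\le4B^2(n\omega_{d+1})^{1/2}$. On the intersection of these events, Lemma~\ref{lem:lip} gives
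\[
|F(\my\pm u)-F(\my'\pm u)|\le Cn(\omega_{d+1}\log L)^{1/2}.
\]
Hence $T\ge\zeta-\alpha_s-C(e_s+\delta)$ with probability at least $1-6e^{-x}$.
\end{proof}

\begin{proof}[Proof of the first limit in Theorem~\ref{thm:main} and of Theorem~\ref{thm:prop}(i)]
Let $C$ be the constant in Theorem~\ref{thm:finite}, and reject when $T>\alpha_{s_0}+C(e_{s_0}+\delta)$. That theorem gives
\begin{equation}\label{risk}
\cR(z)\le8e^{-x}\quad\text{whenever}\quad z>\alpha_{s_0}+\alpha_{s_1}+C(e_{s_0}+e_{s_1}+2\delta).
\end{equation}

For Theorem~\ref{thm:main}, take $L=n$, $x=\log n$, and $d$ attaining the minimum in $r_n$. These choices are admissible for large $n$ because $r_n\to0$. They give $\delta=O(r_n)=o(z_n)$. Since $\binom ps\ge(p/n)^s$ for $s\le n$,
\begin{equation}\label{es}
\max_{1\le s\le n}\frac{e_s}{\alpha_s}\le\frac{\log(en)}{\log(p/n)}\to0 .
\end{equation}
Thus \eqref{risk} applies to $z=(1+\eta)z_n$ for large $n$.

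For Theorem~\ref{thm:prop}(i), $s_i/n\le\alpha_{s_i}/\log(p/s_i)\to0$, so $e_{s_i}\to0$. Choose a large constant $L$, then a large constant $d$, and then $x=c'n$ with $c'>0$ small. This makes $\limsup\delta$ as small as we wish, and \eqref{risk} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}(i)]
\emph{Step 1: the true triple is accepted.} We may assume $n\ge5B^3$, since the bound is otherwise trivial for large $C$. We have $\my-t\mz=\mx\beta+\eps+(\xi-t)\mz$. Let $t,t'\in[-4B^2,4B^2]$ satisfy $|t-\xi|\ge|t'-\xi|$. The case $t=\xi$ is trivial. Otherwise apply Proposition~\ref{prop} with $V=(\xi-t)\mz$ and $\kappa=(\xi-t')/(\xi-t)$, noting that $E\|V\|_2^2\le25B^6n\le n^3$. It shows that \eqref{accept} holds in expectation for the triple $(\xi,\sigma/\sigma_W,s)$, with $\alpha_s+Ce_s$ in place of $\widetilde\alpha_s$.

Apply \eqref{conc1} with $x=2\log n$ on a grid of mesh $n^{-1/2}$ in $[-4B^2,4B^2]$. On the event $\|\mz\|_2\le4B\sqrt n$, the map $t\mapsto\Delta(\my-t\mz)$ is $C\sqrt n$-Lipschitz. By \eqref{Zf} and \eqref{conc2} with $L=2$, with probability at least $1-C/n$,
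\[
\sup_{|t|\le4B^2}|F(\my-t\mz)-EF(\my-t\mz)|\le C(n\log n)^{1/2}.
\]
For $C_1$ large enough, the true triple is accepted on this event.

\emph{Step 2: accepted intervals intersect.} Let $(\theta_i,\varrho_i,s_i)$, $i=0,1$, be accepted, with $\theta_0<\theta_1$. Write $a_i=\widetilde\alpha_{s_i}$ and $R_i(c)=\{\varrho_i^2+(c-\theta_i)^2\}^{1/2}$. Choose $c\in[\theta_0,\theta_1]$ as follows. If $R_0$ and $R_1$ are equal somewhere on this interval, take such a point. If $R_0<R_1$ throughout, take $c=\theta_1$. If $R_1<R_0$ throughout, take $c=\theta_0$.

Put $R=\min_iR_i(c)$ and $\varphi_i=\arcsinh(|c-\theta_i|/\varrho_i)$. For each $i$,
\begin{equation}\label{cases}
\text{either }R=\varrho_i\cosh\varphi_i,\qquad\text{or }\varphi_i=0\text{ and }R\le\varrho_i .
\end{equation}
Also $|c|+R\le B+(B^4+4B^2)^{1/2}\le4B^2$. Apply \eqref{accept} to triple $0$ with $(t,t')=(c+R,c-R)$, and to triple $1$ with $(t,t')=(c-R,c+R)$. In the first case of \eqref{cases}, the logarithmic term equals $\varphi_i$ by \eqref{identity}. In the second it equals $0=\varphi_i$. The left sides of the two inequalities sum to zero, so
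\[
\varphi_0+\varphi_1\le a_0+a_1 .
\]
In both cases of \eqref{cases}, convexity of $\sinh$ on $[0,\infty)$ gives
\[
\varrho_i\sinh a_i\ge|c-\theta_i|+R(a_i-\varphi_i).
\]
Summing over $i$ yields $\varrho_0\sinh a_0+\varrho_1\sinh a_1\ge\theta_1-\theta_0$, so the intervals intersect. Intervals with the same center intersect trivially.

It follows that the supremum $\widehat\xi$ of the left endpoints belongs to every accepted interval. Step 1 completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:lower}

We first hide one sparse regression. Under a reference law $P_*$, let $U\in\mathbb R^n$ and $sM$ columns $\mx_j\in\mathbb R^n$ be independent standard Gaussian vectors. Divide the columns into $s$ blocks of size $M$. For a set $J$ containing one column from each block, let $P_J$ be the law under which the columns have the same distribution and
\begin{equation}\label{plant}
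U=hs^{-1/2}\sum_{j\in J}\mx_j+(1-h^2)^{1/2}G,\qquad1-h^2=e^{-2a}.
\end{equation}
Here $a\ge0$, and $G\sim N(0,\mi)$ is independent of the columns. Put $\Lambda_J=dP_J/dP_*$ and $\Lambda=M^{-s}\sum_J\Lambda_J$.

\begin{lemma}\label{lem:renyi}
For $0<\gamma\le1$, with $\rho_t^2=th^2/s$,
\begin{equation}\label{renyi}
\begin{split}
E_*\Lambda^{1+\gamma}
&\le\sum_{t=0}^s\binom stM^{-\gamma t}(1-\rho_t^2)^{-n\gamma/2}(1-\gamma^2\rho_t^2)^{-n/2}\\
&\le\exp\big\{sM^{-\gamma}e^{\gamma(1+\gamma)na/s}\big\}.
\end{split}
\end{equation}
Moreover, $E_*\Lambda^{1/2}\ge(E_*\Lambda^{1+\gamma})^{-1/(2\gamma)}$.
\end{lemma}

\begin{proof}
By symmetry, $E_*\Lambda^{1+\gamma}=E_J\Lambda^\gamma$ for any fixed $J$. For $I\subset J$, let $\Lambda_I$ be the likelihood ratio of $(U,\mx_I)$ under $P_J$ against $P_*$. Under $P_J$, the columns outside $J$ are independent of $(U,\mx_J)$ and have their $P_*$ law. Hence
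\[
E_J(\Lambda_{J'}\mid U,\mx_J)=\Lambda_{J\cap J'} .
\]
At most $M^{s-|I|}$ sets $J'$ satisfy $J\cap J'=I$. The conditional Jensen inequality and subadditivity of $r\mapsto r^\gamma$ give
\[
E_J\Lambda^\gamma\le E_J\Big(\sum_{I\subset J}M^{-|I|}\Lambda_I\Big)^\gamma
\le\sum_{I\subset J}M^{-\gamma|I|}E_*\Lambda_I^{1+\gamma}.
\]

For $|I|=t$, $\Lambda_I$ is the likelihood ratio of $n$ standard bivariate normal pairs with correlation $\rho_t$ against independence. The covariance of one pair has eigenvalues $1\pm\rho_t$. The moment of order $1+\gamma$ of $dN(0,\lambda)/dN(0,1)$ under $N(0,1)$ is $\lambda^{-\gamma/2}(1+\gamma-\gamma\lambda)^{-1/2}$. Multiplying over the two eigenvalues and the $n$ pairs proves the first inequality.

For the second, use $1-rh^2\ge(1-h^2)^r=e^{-2ar}$ for $0\le r\le1$. The sum is then at most $\{1+M^{-\gamma}e^{\gamma(1+\gamma)na/s}\}^s$, which gives the stated bound. The last assertion follows from H\"older's inequality:
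\[
1=E_*\Lambda\le(E_*\Lambda^{1/2})^{2\gamma/(1+2\gamma)}(E_*\Lambda^{1+\gamma})^{1/(1+2\gamma)}.\qedhere
\]
\end{proof}

\paragraph{Two mixtures of PFLMs.}
Let $\mx$ have independent standard Gaussian entries. For $i=0,1$, reserve $s_i$ blocks of $M_i=\lfloor p/(2s_i)\rfloor$ columns, with all blocks disjoint. Fix $a_0,a_1,b\in[0,A]$. Under $P_i$, choose $J$ uniformly from the $i$th group of blocks and generate $U_i$ by \eqref{plant} with $(s,a)=(s_i,a_i)$. Let $U_{1-i}$ be an independent standard Gaussian vector. Under both laws, set
\[
\my=e^bU_0+U_1,\qquad D=e^bU_0-U_1,\qquad Z_j(t)=D_j\phi_1(t).
\]

Given $(\mx,J)$, the vectors $e^bU_0$ and $U_1$ are independent and Gaussian. Their coordinate variances $(v_0,v_1)$ equal $(e^{2b-2a_0},1)$ under $P_0$ and $(e^{2b},e^{-2a_1})$ under $P_1$. Thus $Y_j$ and $D_j$ have common conditional variance $v_0+v_1$. Their conditional correlation under $P_i$ is $(v_0-v_1)/(v_0+v_1)=\tanh\zeta^{(i)}$, where
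\[
\zeta^{(0)}=b-a_0,\qquad\zeta^{(1)}=b+a_1 .
\]
The conditional means of $\my$ and $D$ are multiples of $s_i^{-1/2}\sum_{j\in J}\mx_j$, with coefficients at most $e^A$ in absolute value.

Gaussian conditioning now shows that, given $(\mx,J)$, the data follow \eqref{model} with $\beta$ supported on $J$ and
\begin{equation}\label{params}
\xi=(\tanh\zeta^{(i)})\phi_1,\qquad
\sigma_W^2=v_0+v_1,\qquad
\sigma=\frac{\sigma_W}{\cosh\zeta^{(i)}},\qquad
\zeta=|\zeta^{(i)}| .
\end{equation}
Here $\sigma_W^2$ is the conditional variance of $D_j$. We have $1\le\sigma_W^2\le1+e^{2A}$ and $|\zeta^{(i)}|\le2A$. Hence there is a constant $B_0(A)$ such that, for $B\ge B_0(A)$, conditions (C1), (C2) and $B^{-1}\le\sigma_W\le B$ hold whenever $\|s_i^{-1/2}\sum_{j\in J}\mx_j\|_2\le3\sqrt n$. This event has probability at least $1-e^{-2n}$.

Let $P_*$ now be the law under which $\mx,U_0,U_1$ are independent and standard Gaussian. The likelihood ratios $\Lambda^{(i)}=dP_i/dP_*$ depend on disjoint sets of variables, so they are independent under $P_*$. The Hellinger affinity of $P_0$ and $P_1$ is therefore
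\[
H=E_*(\Lambda^{(0)})^{1/2}\,E_*(\Lambda^{(1)})^{1/2}.
\]
Take $a_i=\lambda\alpha_{s_i}$ for a fixed $\lambda\in(0,1)$. If $p/s_i\to\infty$, both $\log M_i$ and $n\alpha_{s_i}/s_i$ equal $\{1+o(1)\}\log(p/s_i)$. For each fixed $\gamma\in(0,1]$, Lemma~\ref{lem:renyi} gives
\begin{equation}\label{aff}
-\log H\le\frac1{2\gamma}\sum_{i=0}^1s_i(p/s_i)^{-\gamma\{1-(1+\gamma)\lambda\}+o(1)} .
\end{equation}
We shall also use Le Cam's inequality
\begin{equation}\label{lecam}
1-\TV(P_0,P_1)\ge1-(1-H^2)^{1/2}\ge H^2/2 .
\end{equation}

\begin{proof}[Proof of the second limit in Theorem~\ref{thm:main} and of Theorem~\ref{thm:prop}(ii), (iii)]
Take $b=a_0$. By \eqref{params}, the components of $P_0$ have $\xi=0$, and those of $P_1$ have $\zeta=\lambda(\alpha_{s_0}+\alpha_{s_1})$. Averaging the error probabilities of any test over $(\mx,J)$ gives
\begin{equation}\label{lower}
\cR(z)\ge1-\TV(P_0,P_1)-2e^{-2n}\qquad\text{for }z\le\lambda(\alpha_{s_0}+\alpha_{s_1}).
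\end{equation}

For Theorem~\ref{thm:main}, take $\lambda=1-\eta$ and choose $\gamma$ with $(1+\gamma)\lambda<1$. Since $s_i\le n=p^{o(1)}$, the right side of \eqref{aff} tends to zero. Thus $H\to1$ and $\TV(P_0,P_1)\to0$. The result follows from \eqref{lower} and the trivial bound $\cR\le1$.

For Theorem~\ref{thm:prop}(ii), take $\lambda\in(z/z^*,1)$ and again $(1+\gamma)\lambda<1$. Then \eqref{aff} gives $-\log H=o(s_0+s_1)=o(n)$. By \eqref{lecam} and \eqref{lower}, $\cR(z)\ge e^{-o(n)}$.

For part (iii), $s_i\le p^\nu$ implies $s_i\le(p/s_i)^{\nu/(1-\nu)}$. The right side of \eqref{aff} therefore tends to zero if
\[
\lambda<\frac1{1+\gamma}\Big\{1-\frac{\nu}{(1-\nu)\gamma}\Big\}.
\]
At $\gamma=\min\{1,\sqrt\nu/(1-\sqrt\nu)\}$ this bound equals $c(\nu)$. Taking $\lambda\in(z/z^*,c(\nu))$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}(ii)]
The relation $\widetilde\alpha_s/\alpha_s\to1$ follows from \eqref{es} and the assumption on $\alpha_s$. For the lower bound, take $s_0=s_1=s$, $b=0$ and $a_0=a_1=a=(1-\eta)\alpha_s$. As above, $\TV(P_0,P_1)\to0$.

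By \eqref{params}, $\xi=-\tanh a$ under $P_0$ and $\xi=\tanh a$ under $P_1$. Under both laws, $\sigma_W/\sigma=\cosh a$. The standardized error of an estimator $\widetilde\xi$ is thus at least $\sinh a$ on $\{\widetilde\xi\ge0\}$ under $P_0$, and on $\{\widetilde\xi<0\}$ under $P_1$. These two probabilities sum to at least $1-\TV(P_0,P_1)$. The supremum in the theorem is therefore at least $\{1-\TV(P_0,P_1)\}/2-e^{-2n}$, which tends to $1/2$.
\end{proof}

\end{document}
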